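# On the Power of Softmax in the Memorization Capacity of Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can memorize the token labels of $N$ sequences of length $n$ with $\tilde O(\sqrt{nN})$ parameters when distinct tokens are well separated, and plain averaging is enough to achieve this. We remove the separation assumption and find that the choice of attention then changes the answer polynomially. On arbitrary real inputs, a Transformer with two softmax attention layers memorizes with $O(N+\sqrt{nN})$ parameters, which is optimal for $n=O(N)$. With any constant number of hardmax or averaging layers, $\Theta(nN)$ parameters are required, however deep the feed-forward networks are. We also determine the cost of assigning a context id to every token: it is $\Theta(N)$ for softmax, independently of $n$, and $\Theta(N+(nN)^{1/3})$ for hardmax with unrestricted depth. Finally, the second softmax layer is necessary, since a single layer with $H$ heads needs $\Omega(N\sqrt{n/H})$ parameters even with unbounded real weights.

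## 1 Introduction

Transformers (Vaswani et al., 2017) underlie most large models for language and vision, and a growing body of theory asks which of their components account for this success. One basic test of a component is whether it improves the **memorization capacity**, the model size needed to fit every dataset of a given size.

Kajitsuka & Sato (2025) applied this test to self-attention. They showed that $\tilde O(\sqrt{nN})$ parameters suffice to label every token of $N$ sequences of length $n$, and that hardmax attention cannot do substantially better. Their construction uses attention once, to take an average. They suggested that the merits of attention may lie outside memorization, and asked whether softmax can save parameters in a way that hardmax cannot.

Their upper bound assumes that distinct tokens are at least an inverse-polynomial distance apart. Feed-forward networks cannot do without an assumption of this kind: on arbitrary inputs, their size must be linear in the number of labels (Sontag, 1997). It is natural to expect the same of Transformers. To our knowledge, no earlier construction for arbitrary inputs uses $o(nN)$ parameters.

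This paper shows that the expectation is correct for a bounded number of hardmax layers and false for softmax. The contrast is simplest when $n=N$, so that there are $N^2$ binary labels.

- With two softmax layers, the optimal number of parameters is $\Theta(N)$.
- With one single-head softmax layer, $\Omega(N^{3/2})$ parameters are necessary.
- With any constant number of hardmax or averaging layers, the optimal number is $\Theta(N^2)$. Hardmax needs $\Theta(\sqrt N)$ attention layers to catch up with two softmax layers.

The gap comes from the cost of telling tokens apart, which we determine up to constant factors for both softmax and hardmax, for all $n$ and $N$.

## 2 Related Work

### Memorization capacity

Park et al. (2021) showed that ReLU networks memorize $N$ separated points with a sublinear number of parameters. Vardi et al. (2022) reached the nearly optimal order $\tilde O(\sqrt N)$. Both use bit extraction (Bartlett et al., 1998). Without separation, Sontag (1997) proved that $(N-1)/2$ parameters are necessary. Siegel (2023) showed that exponentially small separation already forces linear size for ReLU networks.

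Our lower bounds follow Sontag in counting degrees of freedom. The additional difficulty is that attention passes real numbers from the data to each token, and these numbers act as parameters that are not paid for.

**Table 1.** Parameters for sequence-to-sequence memorization with binary labels and fixed token dimension.

| Paper | Input | Attention | Attention layers | Upper bound | Lower bound |
|---|---|---|---|---|---|
| Kim et al. (2023) | polynomially separated | softmax | $O(n)$ | $\tilde O(n+\sqrt{nN})$ | – |
| Kajitsuka & Sato (2024) | any separation | softmax | $1$ | $O(nN)$ | – |
| Kajitsuka & Sato (2025) | polynomially separated | uniform | $1$ | $\tilde O(\sqrt{nN})$ | $\tilde\Omega(\sqrt{nN})$ for hardmax |
| **This paper** | arbitrary | softmax | $2$ | $O(N+\sqrt{nN})$ | $\Omega(N)$ |
| | arbitrary | softmax, $H$ heads | $1$ | – | $\Omega(N\sqrt{n/H})$ |
| | arbitrary | hardmax | $T$ | $O(N+\sqrt{nN}+nN/T^2)$ | $\Omega(N+nN/T^2)+\tilde\Omega(\sqrt{nN})$ |

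### Expressivity of Transformers

Yun et al. (2020) introduced contextual mappings, which Kim et al. (2023) made quantitative. Kajitsuka & Sato (2024) showed that one softmax layer gives an injective contextual mapping and one hardmax layer does not. The separation of their context ids depends on that of the inputs. Alcalde et al. (2025) interpolate sequences with a number of parameters linear in the total output length.

Yang et al. (2026) nearly determined the VC dimension of hardmax Transformers. For a fixed softmax architecture with real weights, Dooley et al. (2026) proved the upper bound $O(n^4)$. A bound of that size gives no memorization lower bound that grows with $n$.

Our constructions borrow four ideas:

- identifying a sequence by a softmax-weighted mean (Kajitsuka & Sato, 2024);
- identifying it by the counts of at most $N$ tokens (Kajitsuka & Sato, 2025);
- counting attended tokens against a reference token (Weiss et al., 2021);
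- reading a list out of one parameter by repeated nearest-neighbor attention (Yang et al., 2026).

## 3 Preliminaries

### 3.1 Notation

We write $[m]=\{1,\dots,m\}$. There are $N$ sequences, each with $n$ tokens in $\mathbb R^d$, and $C\ge2$ classes. The ReLU function is $\sigma_R$. The column-wise softmax is $\sigma_S$. The column-wise hardmax $\sigma_H$ spreads weight equally over the maximal entries. All constants in asymptotic notation are absolute, and a tilde hides logarithmic factors.

### 3.2 Transformer block

We use the model of Kajitsuka & Sato (2025). A block maps $Z\in\mathbb R^{m\times n}$ first through the self-attention layer

$$
Z\mapsto Z+\sum_{h=1}^H W^{(O)}_hW^{(V)}_hZ\;\sigma\!\left[(W^{(K)}_hZ)^\top W^{(Q)}_hZ\right],
$$

whose heads have size $s$. It then applies to each column a feed-forward layer with $q$ hidden units,

$$
z\mapsto z+W^{(2)}\sigma_R[W^{(1)}z+b^{(1)}]+b^{(2)}.
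$$

A Transformer consists of a token-wise linear map $\mathbb R^d\to\mathbb R^m$, followed by $L$ blocks and a token-wise linear map $\mathbb R^m\to\mathbb R$. It is a **softmax** or **hardmax** Transformer according as $\sigma=\sigma_S$ or $\sigma=\sigma_H$. Setting all key matrices to zero gives **uniform** attention, a special case of both. The **width** is $\max(m,sH,q)$.

### 3.3 Model size

An **architecture** fixes the type of attention, the dimensions above, and a set of $T$ blocks that may attend. In all other blocks $W_h^{(O)}=0$. We call $T$ the **attention depth** and write $W$ for the total number of parameters. Weights are arbitrary real numbers.

The feed-forward networks between attention layers may therefore be arbitrarily deep. The construction of Kajitsuka & Sato (2025) has $T=1$.

## 4 Memorization Capacity of Transformers

Section 4.1 states the two tasks that we study. Sections 4.2 and 4.3 give the bounds for softmax and hardmax, respectively.

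### 4.1 Problem setting

A **dataset** is any tuple $X^{(1)},\dots,X^{(N)}\in\mathbb R^{d\times n}$. Tokens may repeat, and distinct tokens may be arbitrarily close.

Two positions $(i,k)$ and $(j,l)$ are **equivalent** if $X^{(i)}_{:,k}=X^{(j)}_{:,l}$ and the sequences $X^{(i)},X^{(j)}$ agree up to a permutation. Every Transformer gives the same output at equivalent positions. Labels are **consistent** if they too agree at equivalent positions.

**Definition 4.1 (Memorization).** An architecture *memorizes $C$ classes* if, for every dataset and all consistent labels $y^{(i)}_k\in\{0,\dots,C-1\}$, some choice of weights outputs $y^{(i)}_k$ at every position $(i,k)$.

**Definition 4.2 (Contextual mapping).** An architecture is *contextual with range $R$* if, for every dataset, some choice of weights gives outputs in $[0,R]$ that differ by at least $1$ at inequivalent positions. These outputs are called *context ids*.

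The range is fixed before the data are seen. Otherwise, any injective map could be rescaled to meet the definition.

### 4.2 Softmax attention

#### 4.2.1 Upper bound

**Theorem 4.1 (Two softmax layers).** *For all $d,n,N,C$, there are softmax architectures of constant width and attention depth $2$ such that*

1. *one is contextual with range $2nN$ and has $O(d+N)$ parameters;*
2. *one memorizes $C$ classes and has $O(d+N+\sqrt{nN\log C}+\log C)$ parameters.*

The first bound does not depend on $n$, and its range is optimal up to a constant factor. The second is sublinear in the number of labels as soon as $n$ grows. Neither depends on the distances between tokens.

#### 4.2.2 Proof outline of Theorem 4.1

The full proof is in Appendix A.1. After projecting the tokens to scalars $x_1,\dots,x_n$, we use the *rank* of a token within its sequence as its context id. Ranks are well separated even when tokens are not.

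The key observation is that a comparison is a limit of rank-one softmax kernels. If distinct tokens are at least $\delta$ apart, then

$$
\exp\!\left(-e^{-Mx_k}\cdot e^{M(x_l-\delta/2)}\right)\longrightarrow \mathbf 1[x_l\le x_k]\qquad(M\to\infty).
$$

ReLU networks of fixed size cannot supply the features $e^{\pm Mx}$ for arbitrarily large $M$. A softmax layer can, because a softmax-weighted mean approaches the largest token exponentially fast as the query grows. The first attention layer therefore produces these features, and the second counts the tokens below each token. The separation $\delta$ affects the weights but not their number.

#### 4.2.3 Lower bound

**Theorem 4.2 (Lower bound).** *Suppose that an architecture with $W$ parameters memorizes two classes or is contextual with some range.*

1. *For both softmax and hardmax, $W\ge(N-2)/4$.*
2. *For softmax with attention depth $1$ and $H$ heads,*
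$$
W\ge N\sqrt{\frac{n}{800H}},\qquad\text{and hence}\qquad W\ge\left(\frac{nN^2}{800}\right)^{1/3}.
$$

Part 1 is essentially Sontag's bound. Since also $W\ge d$, it shows that Theorem 4.1(1) is optimal for all $n$ and $N$, and that Theorem 4.1(2) is optimal when $n\log C=O(N)$.

Part 2 shows that the second attention layer is needed. It holds for unbounded weights and feed-forward networks of any depth. When $H\le N$, it gives the order $\Omega(\sqrt{nN})$ that Kajitsuka & Sato (2025) asked about, for their one-layer architecture on unrestricted inputs. The proofs are in Appendices A.2 and A.3.

### 4.3 Hardmax attention

The next theorem shows that the construction above cannot be imitated by hardmax.

**Theorem 4.3 (Lower bound).** *Suppose that a hardmax architecture with $W$ parameters and attention depth $T$ memorizes two classes or is contextual with some range. Then*

$$
W(T+1)^2\ge \frac{nN}{54}.
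$$

*If its attention is uniform, then also $W\ge(n-2)/8$, whatever the value of $T$.*

The proof, in Appendix A.4, tracks runs of consecutive tokens on which the hidden state is an affine function of the token. Hardmax can read only the two ends of a run and its mean, and this shortens the run by only a constant number of tokens. The parameters can split $O(W)$ further runs per attention layer. After $T$ layers, only $O(WT^2)$ tokens have been separated from their neighbors.

The quadratic dependence on $T$ is exact.

**Theorem 4.4 (Optimal size for hardmax).** *Let $T\ge1$, and consider hardmax architectures of attention depth at most $T$.*

1. *For every $R\ge2nN$, the smallest one that is contextual with range $R$ has*
$$
\Theta\!\left(d+N+\frac{nN}{T^2}+(nN)^{1/3}\right)\ \text{parameters}.
$$
2. *The size $W$ of the smallest one that memorizes two classes satisfies*
$$
\Omega\!\left(d+N+\frac{nN}{T^2}+\sqrt{\frac{nN}{\log(2nN)}}\right)\le W\le O\!\left(d+N+\frac{nN}{T^2}+\sqrt{nN}\right).
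$$

The proof is in Appendix A.5. For a single sequence of scalar tokens, context ids thus cost $\Theta(1)$ parameters with softmax, $\Theta(n^{1/3})$ with hardmax and $\Omega(n)$ with averaging, with no restriction on depth. For memorization at bounded attention depth and fixed $d$, softmax saves a factor of at least order $\min\{n,\sqrt{nN}\}$ over hardmax.

**Remark 4.1 (Scope).** We count real parameters, not bits. The weights in Theorem 4.1 grow rapidly as tokens approach each other, and the hard datasets contain extremely close tokens. The lower bounds use the ReLU activation. They also concern the permutation-equivariant model of Section 3.2, since a positional encoding would itself separate the tokens within a sequence.

We do not settle the question of Kajitsuka & Sato (2025) for polynomially separated inputs. On arbitrary inputs, our memorization bounds for softmax leave a gap when $n\gg N$.

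**Open Problem.** For $n\gg N$, can a softmax Transformer memorize with polynomially fewer than $\sqrt{nN}$ parameters? By Theorem 4.1(1), context ids are not the obstacle.

## 5 Conclusions

Two softmax attention layers allow Transformers to memorize arbitrary real inputs with a number of parameters sublinear in the number of labels. A constant number of hardmax or averaging layers does not, and a single softmax layer with few heads is polynomially less efficient. The near-optimality of averaging in earlier work therefore depends on the inputs being separated. Without that assumption, softmax attention has a representational advantage that is lost when it is replaced by its hardmax limit.

## A Proof of Main Results

The following conventions apply to both upper bounds.

We call the coordinates of a token's hidden state *registers*. There are constantly many, and one holds the number $1$. Attention heads write into registers that have been cleared beforehand.

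A *case distinction with $P$ cases* compares a linear function of the registers with $P-1$ thresholds and applies one of $P$ affine maps. By Lemma B.1, it costs $O(P)$ non-attending blocks of constant width. Only finitely many states occur on a dataset, so equality tests and weak inequalities are also case distinctions.

The input map sends each token to a scalar $x\in[-\frac14,\frac14]$. We choose its direction outside finitely many hyperplanes, so that distinct tokens get distinct scalars. Let $\delta\in(0,\frac12]$ be a lower bound on their distances.

By permutation equivariance, we may discard duplicates and assume that the sequences are distinct as multisets. Blocks that a dataset does not need are set to the identity, so the architectures do not depend on the data.

### A.1 Softmax attention: upper bound

*Proof of Theorem 4.1.* For the $i$-th sequence $x_1,\dots,x_n$, put

$$
B_i(t)=\frac{\sum_l x_le^{tx_l}}{\sum_l e^{tx_l}}=\frac{d}{dt}\log\sum_l e^{tx_l}.
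$$

If $B_i\equiv B_j$, the corresponding exponential sums are proportional. Both equal $n$ at $t=0$, so they coincide, and so do the multisets. The analytic functions $B_i$ are therefore distinct. Choose $t_0$ at which their values are distinct.

**First attention layer.** We use three heads, each with key $x_l$ and value $x_l$. Their queries at token $k$ are $t_0$, $M(1+x_k)$ and $M(1-x_k+\delta/2)$, where $M$ is chosen below. The heads return the values of $B_i$ at these three arguments.

**Feed-forward layers.** Suppose that sequence $i$ is not constant. Let $a_i$ and $a_i-\gamma_i$ be its two largest distinct values. Then, for some $c_i>0$,

$$
a_i-B_i(t)=\frac{\sum_l(a_i-x_l)e^{-t(a_i-x_l)}}{\sum_le^{-t(a_i-x_l)}}=(c_i+o(1))e^{-\gamma_it}\qquad(t\to\infty).
$$

A case distinction on $B_i(t_0)$, with $N$ cases, applies a different affine map to each sequence. With it we compute

$$
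\begin{aligned}
p_k&=e^{M\gamma_i}\big(a_i-B_i(M(1+x_k))\big)&&=(c_i+o(1))\,e^{-M\gamma_ix_k},\\
\kappa_k&=e^{M\gamma_i}\big(a_i-B_i(M(1-x_k+\delta/2))\big)&&=(c_i+o(1))\,e^{M\gamma_i(x_k-\delta/2)},
\end{aligned}
$$

where the asymptotics are for $M\to\infty$. For a constant sequence we set $p_k=\kappa_k=0$. In both cases,

$$
p_k\kappa_l\longrightarrow\begin{cases}0&\text{if }x_l\le x_k,\\+\infty&\text{if }x_l>x_k.\end{cases}\tag{1}
$$

Let $b_i$ be the smallest value in sequence $i$, let $\mu_i$ be its multiplicity, and put $\Lambda=8n^2$. The same case distinction stores $(i-1)n$, $x_k-b_i$ and $\log(\Lambda/\mu_i)$. A further one, with two cases, sets

$$
(\beta_k,v_k)=\begin{cases}(\log(\Lambda/\mu_i),\,0)&\text{if }x_k=b_i,\\(0,\,\Lambda)&\text{if }x_k>b_i.\end{cases}
$$

**Second attention layer.** We use one head with query $(p_k,1)$, key $(-\kappa_l,\beta_l)$ and value $v_l$. Define

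$$
r_k=\#\{l:b_i<x_l\le x_k\}\in\{0,\dots,n-1\}.
$$

By (1), the unnormalized weights $e^{\beta_l-p_k\kappa_l}$ converge as $M\to\infty$. The minimal tokens get total weight $\Lambda$, each token counted by $r_k$ gets weight $1$, and all others get weight $0$. The output therefore tends to $\Lambda r_k/(\Lambda+r_k)$, which differs from $r_k$ by $r_k^2/(\Lambda+r_k)<1/8$.

Fix $M$ so large that the output is within $1/4$ of $r_k$ at every position of the dataset. The weights of the case distinctions are then chosen for this $M$.

**Outputs and model complexity.** Adding $(i-1)n$ gives a number $u$ within $1/4$ of the integer $(i-1)n+r_k\in\{0,\dots,nN-1\}$. Inequivalent positions have different integers. Hence $2u+1$ is a context id with range $2nN$.

We have used $O(N)$ blocks of constant width and $O(d)$ input parameters, which proves part 1. Applying Lemma B.2 to $u$, with $S=nN$, proves part 2. ∎

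### A.2 Infinitesimal tokens and the linear lower bound

In all lower bounds, tokens are multiples of the first basis vector, and we identify them with scalars. We may assume that the range $R$ is an integer.

Given $S$, take a real closed field $\mathbb K$ with positive elements $\tau_1,\dots,\tau_{S+2}$ such that

$$
\tau_1<1/p\quad\text{and}\quad\tau_{j+1}<\tau_j^{\,p}\qquad\text{for all positive integers }p.
$$

Such a field is obtained by adjoining infinitesimals to $\mathbb Q$ one at a time and taking the real closure. Put

$$
x_j=\tau_j-\tau_{j+1}\in(\tau_j/2,\tau_j).
$$

For $j\in[S]$, *gap $j$* is the interval $[x_{j+1},x_j]$ of $\mathbb K$.

Call outputs $o_1,\dots,o_S$ *admissible* if $o_j=j\bmod2$ for all $j$, or if they lie in $[0,R]$ and are pairwise at least $1$ apart. Three consecutive admissible outputs cannot be an affine function of $x_j$. In the first case, this is because affine functions are monotone. In the second, it is because $(x_j-x_{j+1})/(x_{j+1}-x_{j+2})$ exceeds every integer.

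A set of *cuts* is a set $D\subset\{0,\dots,S\}$ containing $0$ and $S$. Its *runs* are the sets $\{a,\dots,b\}$ such that $a-1$ and $b$ are consecutive elements of $D$. Let $F\subset\mathbb K$ be a subfield containing the weights. We call the hidden states of $x_1,\dots,x_S$ **$(F,D)$-affine** if

- every $j$ whose gap meets $F$ belongs to $D$, and
- on each run, the state of token $j$ is $\alpha+\beta x_j$, where $\alpha,\beta\in F^m$ depend only on the run.

If a run $\{a,\dots,b\}$ has more than one element, then $[x_b,x_a]$ contains no element of $F$. Consequently:

$$
\text{an affine function with coefficients in }F\text{ has constant sign }(-,\,0\text{ or }+)\text{ on each run.}\tag{2}
$$

By (2), feed-forward layers preserve $(F,D)$-affinity. If the final states are $(F,D)$-affine and the outputs are admissible, every run has at most two elements, so

$$
S\le2(|D|-1).\tag{3}
$$

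*Proof of Theorem 4.2(1).* On a constant sequence, either kind of attention acts as the linear map $I+\sum_hW_h^{(O)}W_h^{(V)}$. The network is then a ReLU network in one scalar token.

By assumption, any $N$ distinct real tokens can be given admissible outputs. This is a first-order statement about ordered fields, so it holds in $\mathbb K$ by Fact C.1. Take $S=N$, and let $\theta\in\mathbb K^W$ be suitable weights for $x_1,\dots,x_N$.

Let $F=\mathbb Q(\theta)$, and let $D$ consist of $0$, $N$ and the indices of gaps meeting $F$. The states are $(F,D)$-affine throughout. Lemma C.1 gives $|D|\le2W+2$, so (3) yields

$$
N\le4W+2.\tag{4}
$$

This proves the claim. ∎

### A.3 Softmax attention: lower bound for one layer

*Proof of Theorem 4.2(2).* Put

$$
J=\lceil(3W+1)/N\rceil,\qquad K=NJ\ge3W+1,\qquad p=2HJ.
$$

We show that $n<J(2p+4)$. This suffices. Indeed, $J(2p+4)\le8HJ^2$, and (4) gives $J\le(7W+3)/N\le10W/N$. Hence $n<800HW^2/N^2$, and the second bound follows from $H\le W$.

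Suppose instead that $n\ge J(2p+4)$.

**Step 1: Intervals on which the first network is affine.** Call an interval *good for $\theta$* if the activation pattern of the ReLU layers before the attention layer is constant on it. We claim that there are disjoint bounded open intervals $I_1,\dots,I_K\subset(0,\infty)$ such that, for every $\theta\in\mathbb R^W$, all but $2W$ of them are good.

Over $\mathbb K$, with $S=K$, take the interiors of the gaps. By Lemma C.1, all but $2W$ gaps avoid $\mathbb Q(\theta)$. On such a gap, induction over the layers shows that every pre-activation is affine with coefficients in $\mathbb Q(\theta)$ and has constant sign. The claim is first-order, so it transfers to $\mathbb R$ by Fact C.1. From now on we work over $\mathbb R$.

**Step 2: The datasets.** In each $I_b$, choose $2p+3$ disjoint closed intervals of positive length. Index them from left to right by $l=-p-1,\dots,p+1$. Let $U$ be the product of the interiors of all these intervals.

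For $u\in U$ and sufficiently small $\varepsilon>0$, *cluster $b$* consists of the tokens $u_{b,l}$ and one twin token $u_{b,0}+\varepsilon$. Give each sequence $J$ clusters and pad it with zeros.

By assumption, there are weights for which, for every $b$,

$$
\text{the outputs at }u_{b,0}\text{ and }u_{b,0}+\varepsilon\text{ lie in }[0,R]\text{ and differ by at least }1.\tag{5}
$$

In the memorization case, this follows by labeling the twins $1$ and all other tokens $0$, with $R=1$. By Fact C.2(a), the weights can be chosen as a definable function $\theta(u,\varepsilon)$.

**Step 3: A level crossing follows each twin.** Let $G_b(x;u,\theta)$ be the output for a query token $x$ that attends to the keys and values of the sequence containing cluster $b$. Here $x$ is an independent variable that contributes no key or value, and we suppress $\varepsilon$ from the notation. The function $G_b$ is continuous in $x$ and equals the network's output at each token of the sequence.

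For $\lambda\in(0,1)$, let $z_b(u,\lambda)$ be the least $x\in[u_{b,0},u_{b,0}+\varepsilon]$ such that

$$
G_b(x;u,\theta(u,\varepsilon))\in\lambda+\{0,\dots,R\}.
$$

It exists by (5), and it is definable in $(u,\lambda,\varepsilon)$.

The function $w_b=z_b-u_{b,0}$ takes values in $[0,\varepsilon]$. By Fact C.2(c), its number of monotonicity intervals on an axis-parallel line is bounded independently of the line and of $\varepsilon$. Hence

$$
\int_{U\times(0,1)}\sum_b\|\nabla_uw_b\|_1=O(\varepsilon)\qquad(\varepsilon\to0),
$$

where the constant may depend on the architecture and on $U$.

Given $\eta>0$, we can therefore fix $\varepsilon$ so that $\sum_b\|\nabla_uw_b\|_1\le\eta$ on a set of positive measure. By Fact C.2(b), this set contains a point $(u,\lambda)$ near which $\theta$ and all $z_b$ are $C^1$, and near which the following are constant for every $b$:

- the integer $k_b$ with $G_b(z_b)=\lambda+k_b$;
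- all ReLU activation patterns used to evaluate $G_b$ at $z_b$.

Freezing these patterns gives analytic functions $\hat G_b$ that locally satisfy

$$
\hat G_b\big(z_b(u,\lambda);u,\theta(u,\varepsilon)\big)=\lambda+k_b.
$$

Differentiation in $\lambda$ shows that $\partial_x\hat G_b\ne0$. Differentiation in $u$ then shows that

$$
\nabla_uz_b+\frac{\nabla_u\hat G_b}{\partial_x\hat G_b}\in V,\tag{6}
$$

where $V$ is the row space of the Jacobian $\partial\theta/\partial u$. In particular, $\dim V\le W$.

**Step 4: One softmax layer cannot single out a middle token.** Choose $W+1$ clusters whose intervals are good for $\theta(u,\varepsilon)$. Their vectors (6) satisfy a linear relation with coefficients $c_b$. Normalize it so that $|c_b|\le1$ for all $b$ and $c_a=1$ for some cluster $a$.

On $I_a$, keys and values are affine in the token $\xi$. For a fixed query, a head therefore has score $\alpha\xi+\beta$ and an affine value $v(\xi)$ there. If $o$ is the head's output and $Z$ its normalizing sum, the derivative of $o$ with respect to one token $\xi$ of cluster $a$ is

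$$
\big(v'+\alpha(v(\xi)-o)\big)e^{\alpha\xi+\beta}/Z.
$$

The function $\hat G_b$ is affine in the head outputs. Its derivative with respect to this token is thus $\psi_b(\xi)$, where

$$
\psi_b(\xi)=\sum_{h=1}^H(A_{bh}+B_{bh}\xi)e^{\alpha_{bh}\xi}
$$

is the same function for all tokens of cluster $a$. Moreover, $\psi_b=0$ unless clusters $a$ and $b$ belong to the same sequence. Therefore

$$
\psi=-\sum_bc_b\psi_b/\partial_x\hat G_b
$$

is an exponential polynomial of order $2HJ=p$, in the sense of Lemma C.2.

Reading the linear relation in the coordinates of cluster $a$ gives

$$
|\psi(u_{a,l})|\le\eta\quad(l\ne0),\qquad|\psi(u_{a,0})+\psi(u_{a,0}+\varepsilon)-1|\le\eta.
$$

The second inequality contains two values of $\psi$ because moving $u_{a,0}$ also moves its twin.

By Lemma C.2, both values are at most $\Gamma\eta$ in absolute value. The constant $\Gamma$ depends only on $p$ and the intervals chosen in Step 2. Thus $1\le(2\Gamma+1)\eta$, which is a contradiction for sufficiently small $\eta$. ∎

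### A.4 Hardmax attention: lower bound

*Proof of Theorem 4.3.* Use the notation of Appendix A.2 with $S=nN$. Sequence $i$ consists of the tokens $x_j$ with $(i-1)n<j\le in$. A hardmax Transformer is described by polynomial equations and inequalities in its weights and inputs. Fact C.1 therefore provides $\theta\in\mathbb K^W$ with admissible outputs.

Let $F_0=\mathbb Q(\theta)$. Let $D_0$ consist of $0,n,\dots,Nn$ and the indices of gaps meeting $F_0$. For $\nu=1,\dots,T$, define

$$
\begin{aligned}
A_\nu&=(D_{\nu-1}+\{0,1,2\})\cap[S+2],\\
F_\nu&=\mathbb Q(\theta,\ \tau_a:a\in A_\nu),\\
D_\nu&=D_{\nu-1}\cup\{j:\text{gap }j\text{ meets }F_\nu\}.
\end{aligned}
$$

**The states are $(F_\nu,D_\nu)$-affine after $\nu$ attention layers.** This holds for $\nu=0$, and feed-forward layers preserve it. Consider attention layer $\nu$. Call the runs of $D_{\nu-1}$ *old* and those of $D_\nu$ *new*.

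For an old run $\{a,\dots,b\}$, the field $F_\nu$ contains

$$
x_a,\qquad x_b,\qquad\sum_{j=a}^bx_j=\tau_a-\tau_{b+1}.\tag{7}
$$

Fix a head and a query token $k$. On each old run in its sequence, the score is affine in the key token $x_l$. The set of maximizers therefore meets this run in the empty set, one endpoint, or the whole run. Which case occurs is determined by comparing the scores at the endpoints of all old runs in the sequence.

As $k$ ranges over a new run, the difference of two endpoint scores is affine in $x_k$, with coefficients in $F_\nu$. By (2), its sign is constant. All tokens of a new run thus attend to the same set.

By (7), the average state over this set lies in $F_\nu^m$. The attention layer consequently adds one vector in $F_\nu^m$ to all states of the new run. This proves the claim.

**Counting the cuts.** By Lemma C.1, all but $2W$ of the gaps $j$ that meet $F_\nu$ satisfy $j\in A_\nu$ or $j+1\in A_\nu$. Hence

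$$
D_\nu\subset(D_{\nu-1}+\{-1,0,1,2\})\cup E_\nu,\qquad|E_\nu|\le2W.
$$

Also $|D_0|\le N+1+2W$. It follows that $D_T$ is covered by $N+1+2W(T+1)$ intervals of at most $3T+1$ integers each. By (3) and (4),

$$
nN\le2(3T+1)\big(N+1+2W(T+1)\big)\le54\,W(T+1)^2.
$$

**Uniform attention.** Take $S=n$ and let all $N$ sequences equal $x_1,\dots,x_n$. Each attention layer adds the same vector to every token. These vectors have at most $mL\le W$ entries in total.

Let $F$ be generated by these entries and the weights. Let $D$ consist of $0$, $n$ and the indices of gaps meeting $F$. The states are $(F,D)$-affine throughout. Lemma C.1, applied with $2W$ generators, gives $|D|\le4W+2$. Now (3) gives $n\le8W+2$. ∎

### A.5 Hardmax attention: optimal size

*Proof of Theorem 4.4.* **Lower bounds.** We have $W\ge d$. Theorems 4.2(1) and 4.3 give the terms $N$ and $nN/T^2$. Attention depth is at most $W$, so Theorem 4.3 also gives $W(W+1)^2\ge nN/54$.

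The remaining term in part 2 is Theorem 4.3 of Kajitsuka & Sato (2025). It states that a hardmax Transformer realizing all binary labelings of $N$ sequences with $nN$ distinct tokens has $\Omega(\sqrt{nN/\log(nN)})$ parameters.

For the upper bounds, we construct integer context ids in three stages.

**Stage I: Identifying the sequence.** Any $N$ distinct multisets are distinguished by their multiplicities on some set $A$ of at most $N$ values (Kajitsuka & Sato, 2025, Lemma B.1). To see this, add the multisets one at a time. Each new one agrees on the current set with at most one earlier multiset, and one more value separates the two.

Choose $\phi:A\to\mathbb R$ outside finitely many hyperplanes and extend it by zero, so that the sums $\sum_l\phi(x_l)$ are distinct. A case distinction with at most $2N+1$ cases computes $\phi$ on the tokens. One uniform attention layer and a case distinction with $N$ cases then give every token its sequence index $i$.

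If $T\le2$, we finish with a case distinction on $i+x$ having at most $nN$ cases. This gives either context ids or labels with $O(d+nN)$ parameters, using only uniform attention.

If $T\ge3$, put

$$
h=\left\lfloor\min\{(T-1)/2,\ \sqrt n,\ (nN)^{1/3}\}\right\rfloor\ge1.
$$

List the distinct values of each sequence in increasing order. Divide them into *cells* of $h$ consecutive values, and divide the cells into *groups* of $h$ consecutive cells. The last cell and the last group may be shorter. Number all groups by $g=0,\dots,G-1$, where

$$
G\le N\lceil n/h^2\rceil\le2nN/h^2.
$$

**Stage II: Identifying the cell.** For a group, let $a_1\le\dots\le a_h$ be the smallest values of its cells, repeating the last one if necessary. Put $\eta=\delta/2$. A case distinction on $i+x$, with $G$ cases, gives every token the numbers $g$, $g^2$ and

$$
w=\sum_{t=1}^h\eta^{t-1}a_t.
$$

We perform $h$ rounds. At the start of round $t$, the register $w$ holds $\sum_{t'\ge t}\eta^{t'-t}a_{t'}$. Thus $|w|\le1/3$ and $|w-a_t|\le\delta/6$.

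Each token computes $e=|x-w|<1$. A hardmax head then uses the value $x_l$ and the score

$$
2g_kg_l-g_l^2-e_l=g_k^2-(g_k-g_l)^2-e_l.
$$

Its maximizers are the tokens of the query's group nearest to $w$, so it returns exactly $a_t$. Tokens with $x\ge a_t$ store $c=t-1$ and its square. All tokens then replace $w$ by $(w-a_t)/\eta$.

After $h$ rounds, the pair $(g,c)$ identifies the cell.

**Stage III: Identifying the token.** Set $e=x+1/4\in[0,1/2]$ and perform $h$ more rounds. In round $t$, use the value $x_l$ and the score

$$
2g_kg_l-g_l^2+2c_kc_l-c_l^2-e_l.
$$

The maximizers are the tokens of the query's cell with least $e$. Tokens equal to the returned number set $j=t-1$ and $e=3/4$.

While a cell contains values that have not been selected, the smallest of them is returned. Every value is therefore selected within $h$ rounds. In each round, at most one distinct value per cell receives the index $t-1$. Distinct values in a cell thus end with distinct indices $j$.

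**Outputs and model complexity.** The integer $gh^2+ch+j<2nN$ is a context id. We have used $2h+1\le T$ attention layers, and the number of parameters is

$$
O\!\left(d+N+\frac{nN}{h^2}+h\right)=O\!\left(d+N+\frac{nN}{T^2}+(nN)^{1/3}\right).
$$

This proves part 1. Lemma B.2 with $S=2nN$ adds $O(\sqrt{nN})$ parameters and proves part 2. ∎

## B Memorization of Feed-Forward Networks

Both lemmas in this section are standard. We include proofs for the layers of Section 3.2.

**Lemma B.1 (Case distinction).** *Let $\mathcal Z\subset\mathbb R^p$ be finite, let $\ell$ be a linear functional, and let $t_1<\dots<t_{P-1}$ lie outside $\ell(\mathcal Z)$. Let $j(z)\in[P]$ be the index of the resulting interval that contains $\ell(z)$. For any affine maps $A_1,\dots,A_P:\mathbb R^p\to\mathbb R^p$, there are $P+2$ feed-forward layers of width $2p$ that map $(z,0)$ to $(A_{j(z)}(z),0)$ for every $z\in\mathcal Z$.*

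*Proof.* The first layer copies $z=\sigma_R(z)-\sigma_R(-z)$ to the second half of the state. Choose $t_0<\min\ell(\mathcal Z)$ and let $A_0$ be the identity. For $j=1,\dots,P$, one layer reads the copy and adds to the first half

$$
\sigma_R\big[\Lambda(\ell(z)-t_{j-1})\mathbf 1+A_j(z)-A_{j-1}(z)\big]-\sigma_R\big[\Lambda(\ell(z)-t_{j-1})\mathbf 1\big].
$$

For sufficiently large $\Lambda$, this equals $A_j(z)-A_{j-1}(z)$ if $\ell(z)>t_{j-1}$ and is zero otherwise. The sum telescopes. The last layer clears the copy. ∎

**Lemma B.2 (Bit extraction; cf. Bartlett et al., 1998).** *Let $y_0,\dots,y_{S-1}\in\{0,\dots,C-1\}$. Consider a finite set of inputs $u$, each within $1/4$ of an integer $j\in\{0,\dots,S-1\}$. Then $O(\sqrt{S\log C}+\log C)$ feed-forward layers of constant width map each $u$ exactly to $y_j$.*

*Proof.* Put $b=\lceil\log_2C\rceil$ and $B=\lceil\sqrt{S/b}\,\rceil$, and pad the labels with zeros. A case distinction with $\lceil S/B\rceil$ cases finds $g=\lfloor j/B\rfloor$, replaces $u$ by $u-gB$, and loads

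$$
w=\sum_{t=0}^{B-1}y_{gB+t}\,2^{-b(t+1)}.
$$

For $t=0,\dots,B-1$, do the following.

1. Set $a=0$.
2. Repeat $b$ times: replace $(w,a)$ by $(2w-1,2a+1)$ if $w\ge1/2$, and by $(2w,2a)$ otherwise. Now $a=y_{gB+t}$.
3. If $|u-t|<1/2$, copy $a$ to the output register.

By Lemma B.1, the number of layers is $O(S/B+Bb)=O(\sqrt{Sb}+b)$. ∎

## C Technical Lemmas

**Fact C.1 (Tarski–Seidenberg; Bochnak et al., 1998).** A first-order sentence in the language of ordered rings has the same truth value in all real closed fields.

**Fact C.2 (Wilkie, 1996; van den Dries, 1998).** The structure $(\mathbb R,+,\cdot,<,\exp)$ is o-minimal. Consequently, the following hold for sets and functions definable in it.

- **(a)** A definable family of nonempty sets has a definable choice function.
- **(b)** A definable map on an open set is $C^1$ outside a relatively closed set of measure zero. If it takes finitely many values, it is locally constant outside such a set.
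- **(c)** For a definable family of real functions on intervals, there is a number $\kappa$ such that each function is continuous and monotone on every component left after removing at most $\kappa$ points.

The next lemma is a special case of the inequality between the rank of a valuation and transcendence degree (Abhyankar, 1956). We prove it directly, in the notation of Appendix A.2.

**Lemma C.1.** *Let $\theta\in\mathbb K^W$, $A\subset[S+2]$ and $F=\mathbb Q(\theta,\ \tau_a:a\in A)$. At most $2W$ gaps $j$ with $j,j+1\notin A$ meet $F$.*

*Proof.* Write $z'\ll z$ if $0<z'<z^p$ for every positive integer $p$. Positive infinitesimals $z_1\gg\dots\gg z_r$ are algebraically independent over $\mathbb Q$. Indeed, the ratio of two distinct monomials is infinitesimal or infinite, as decided by the last variable in which their exponents differ. Every nonzero polynomial therefore has a single dominant term.

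Consider the gaps in the statement whose indices have one fixed parity. From each, choose an element $z_j\in F$, so that $\tau_{j+1}/2\le z_j\le\tau_j$. Attach the index set $\{j,j+1\}$ to $z_j$, and the index set $\{a\}$ to $\tau_a$ for $a\in A$. These index sets are disjoint.

If one of them ends at $\alpha$ and another begins after $\alpha$, the corresponding elements $z,z'$ satisfy, for every $p$,

$$
z'\le\tau_{\alpha+1}<\tau_\alpha^{2p}\le(\tau_\alpha/2)^p\le z^p.
$$

The chosen elements and the $\tau_a$ thus form a chain under $\ll$, and are algebraically independent. Since $F$ has transcendence degree at most $W+|A|$, there are at most $W$ such gaps of each parity. ∎

Call $\psi$ an *exponential polynomial of order $p$* if $\prod_{i=1}^p(\frac d{d\xi}-\alpha_i)\psi=0$ for some real numbers $\alpha_1,\dots,\alpha_p$.

**Lemma C.2.** *Let $\xi_1<\dots<\xi_{2p+2}$ have consecutive distances at least $\sigma>0$, and suppose that $\xi_{2p+2}-\xi_1\le\Lambda$. There is a constant $\Gamma=\Gamma(p,\sigma,\Lambda)$ such that every exponential polynomial $\psi$ of order $p$ satisfies*

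$$
|\psi(y)|\le\Gamma\max_l|\psi(\xi_l)|\qquad\text{for all }y\in[\xi_{p+1},\xi_{p+2}].
$$

*In particular, $\Gamma$ does not depend on the exponents $\alpha_i$.*

*Proof.* Let $\mu=\max_l|\psi(\xi_l)|$. By repeated use of Rolle's theorem, $\psi'$ either vanishes identically or has at most $p-1$ zeros. Hence $\psi$ is monotone on one of the $p$ intervals between $\xi_1,\dots,\xi_{p+1}$, and on one of those between $\xi_{p+2},\dots,\xi_{2p+2}$. On both intervals, $|\psi|\le\mu$.

Each of the two intervals contains $p$ consecutive points of the progression $y+(\sigma/p)\mathbb Z$. Let $a_0,a_1,\dots$ be the values of $\psi$ along this progression, from the first such point on the left to the last on the right. This sequence contains $\psi(y)$ and has at most $Q+1$ terms, where $Q=\lceil p\Lambda/\sigma\rceil$. Its first $p$ and last $p$ terms are at most $\mu$ in absolute value. It is annihilated by $\prod_i(E-\rho_i)$, where $E$ is the shift and $\rho_i=e^{\alpha_i\sigma/p}>0$.

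We show by induction on $p$, with $Q$ fixed, that every such sequence is bounded by $\Gamma_p\mu$, where $\Gamma_0=0$ and $\Gamma_p=1+2Q\Gamma_{p-1}$. For $p=0$, the sequence is zero. For $p\ge1$, put

$$
b_k=\frac{a_{k+1}-\rho_pa_k}{\max(1,\rho_p)}.
$$

This sequence is annihilated by the remaining $p-1$ factors, and its first and last $p-1$ terms are bounded by $2\mu$. Thus $|b_k|\le2\Gamma_{p-1}\mu$ for all $k$.

If $\rho_p\le1$, then $|a_{k+1}|\le|a_k|+|b_k|$, and we sum from the left end. If $\rho_p>1$, then $|a_k|\le|a_{k+1}|+|b_k|$, and we sum from the right end. In either case, $|a_k|\le\Gamma_p\mu$. ∎
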